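\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{tikz}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Tetrahedron's Passage from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Nieuwland constant of a convex solid measures how large a copy of it can slide through a straight hole in the original. Guided by numerical optimization, Gosain and Grimmer gave coordinates showing that the regular tetrahedron's constant is at least $\sqrt6/(1+\sqrt2)$. We replace the verification of those coordinates by one identity: $|\sqrt2\,x+y|=\sqrt2+xy$ for $x,y=\pm1$. The bound then appears as the ratio of the heights of two equilateral triangles. The same bound follows at once for the cuboctahedron.
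\end{abstract}

\section{Introduction.}
A straight tunnel bored through a cube can be wide enough to admit a slightly larger cube. Convex solids that behave this way are called \emph{Rupert}, and the supremum $\mu_P$ of the possible enlargement factors is the \emph{Nieuwland constant} of the solid $P$. All five Platonic solids are Rupert~\cite{Scriba,JWY}, although not every convex polyhedron is~\cite{Nopert}.

For the regular tetrahedron, a passage goes back to Scriba~\cite{Scriba}, and a computer search by Steininger and Yurkevich~\cite{SY} reached the factor $1.014473$. Gosain and Grimmer~\cite[Theorem~3.1]{GG} recognized a closed form in their more accurate numerics and proved the lower bound
\[
\frac{\sqrt6}{1+\sqrt2}=1.0146118\ldots
\]
Their proof lists the eight vertices of two tetrahedra in radicals and leaves the algebra to the reader. Completing it means checking twelve edge lengths, multiplying four projected vertices by the proposed constant, and testing each against the three sides of a triangle. Symmetry removes some of these checks.

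The constant has an earlier history in work on holes in walls. B\'ar\'any, Maehara, and Tokushige~\cite{BMT} showed that the smallest equilateral triangular hole admitting a regular tetrahedron of unit edge has side $(1+\sqrt2)/\sqrt6$, and that the tetrahedron can cross it by a perpendicular translation. This already implies the bound above. More recently, Xiang and Yao~\cite{XY} report that Hervay has given Lean proofs of the Nieuwland constants of $175$ polyhedra, including all Platonic and Archimedean solids.\footnote{The result of~\cite{BMT} is quoted from memory, and Hervay's work is known to us only through~\cite{XY}. Our step-by-step comparison is therefore with~\cite{GG}. None of these results is used in our proofs.}

\subsection{Our Contributions.}
We give a simpler proof of the bound; neither the bound nor the passage attaining it is new. We use one tetrahedron, in its classical position on alternate corners of a cube, and treat all four vertices with one identity. No second tetrahedron is constructed, no translation is computed, and the constant need not be known in advance. Its numerator is the height of a face, and its denominator is the height of a triangle enclosing a shadow. Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:passages} gives the proof and carries it over to the cuboctahedron, for which~\cite{GG} observed the same value numerically.

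\section{Preliminaries and Methodology.}\label{sec:prelim}
A \emph{projection} is a linear map $\mathbb R^3\to\mathbb R^2$ whose matrix has orthonormal rows. A \emph{shadow} of a convex polyhedron $P$ is its image under a projection. The Nieuwland constant $\mu_P$ is the supremum of all $\mu\ge0$ for which
\begin{equation}\label{eq:def}
\mu\cdot\big(R\,M(P)+b\big)\subseteq M'(P)
\end{equation}
holds for some projections $M,M'$, planar rotation $R$, and vector $b\in\mathbb R^2$. In words, one shadow, enlarged by $\mu$, must fit inside another. This is the definition in~\cite{GG}, which follows~\cite{SY}, with the projections not parametrized by angles.

Our method is to compare two equilateral triangles, one containing a shadow and one contained in a shadow. Equilateral triangles of equal height differ by a rotation and a translation, so only their heights matter.

\section{Simply Verified Passages.}\label{sec:passages}

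\subsection{A Passage for the Tetrahedron.}

\begin{theorem}[\cite{GG}; see also~\cite{BMT}]\label{thm:main}
The regular tetrahedron $T$ satisfies $\mu_T\ge\dfrac{\sqrt6}{1+\sqrt2}$.
\end{theorem}

\begin{proof}
Take the vertices of $T$ to be the four points $(x,y,xy)$ with $x,y\in\{-1,1\}$. Any two differ in exactly two coordinates, so every edge has length $2\sqrt2$ and every face is an equilateral triangle of height $\sqrt6$.

Consider the projection
\[
(x,y,z)\longmapsto(s,t)=\Big(\frac{\sqrt2\,x+y}{\sqrt3},\ z\Big).
\]
At each vertex we have $t=xy\le1$ and, since multiplying by $x=\pm1$ preserves absolute values,
\begin{equation}\label{eq:identity}
\sqrt3\,|s|=|\sqrt2\,x+y|=|\sqrt2+xy|=\sqrt2+t .
\end{equation}
By convexity, this shadow of $T$ lies in the triangle
\[
\Delta=\{(s,t)\mid \sqrt3\,|s|-\sqrt2\le t\le1\}.
\]
The sides of $\Delta$ have slopes $0$ and $\pm\sqrt3$, so it is equilateral. It extends from $t=-\sqrt2$ to $t=1$, so its height is $1+\sqrt2$. Enlarged by $\sqrt6/(1+\sqrt2)$, it is thus congruent to a face of $T$, and so fits inside the shadow of $T$ on the plane of that face.
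\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.4]
\fill[blue!15] (-1.394,1)--(1.394,1)--(0.239,-1)--(-0.239,-1)--cycle;
\draw[thick] (-1.394,1)--(1.394,1)--(0,-1.414)--cycle;
\draw (-0.239,-1)--(0.239,-1);
\fill (-1.394,1) circle (1.3pt) (1.394,1) circle (1.3pt)
      (-0.239,-1) circle (1.3pt) (0.239,-1) circle (1.3pt);
\draw[dotted] (1.394,1)--(1.9,1) node[right] {$t=1$};
\draw[dotted] (0.239,-1)--(1.9,-1) node[right] {$t=-1$};
\draw[dotted] (0,-1.414)--(1.9,-1.414) node[right] {$t=-\sqrt2$};
\draw[<->] (-1.8,-1.414)--(-1.8,1) node[midway,left] {$1+\sqrt2$};
\end{tikzpicture}
\caption{The shadow of $T$ (shaded) inside $\Delta$. Identity~\eqref{eq:identity} places all four vertices on the slanted sides.}
\end{figure}

Since $(1+\sqrt2)^2=3+\sqrt8<6$, the bound exceeds one. In particular, $\Delta$ fits strictly inside a face, and the tetrahedron is Rupert.

The projection can be found without a numerical search. For any $a\ge1$, put $s=(ax+y)/\sqrt{a^2+1}$ and $t=z$. As in~\eqref{eq:identity}, every vertex satisfies $\sqrt{a^2+1}\,|s|=a+t$. The shadow therefore lies in an isosceles triangle of height $1+a$ whose slanted sides have slopes $\pm\sqrt{a^2+1}$. This triangle is equilateral exactly when $a=\sqrt2$.

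\subsection{A Passage for the Cuboctahedron.}
The computed values for the tetrahedron and cuboctahedron in~\cite[Tables~1 and~2]{GG} agree to ten decimal places. The classical fact that the cuboctahedron is the difference body of the tetrahedron shows why a passage for the first solid gives one for the second.

\begin{corollary}
The cuboctahedron $C$ satisfies $\mu_C\ge\mu_T\ge\dfrac{\sqrt6}{1+\sqrt2}$.
\end{corollary}

\begin{proof}
The set $T-T=\{p-q\mid p,q\in T\}$ is the convex hull of the differences of vertices of $T$. The nonzero differences are the twelve points obtained by permuting the coordinates of $(\pm2,\pm2,0)$, so we may take $C=T-T$. Suppose that~\eqref{eq:def} holds for $T$. Taking differences of pairs of points on each side cancels $b$ and, by linearity, gives $\mu\,R\,M(C)\subseteq M'(C)$. Hence $\mu_C\ge\mu_T$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion.}
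A regular tetrahedron whose faces have height $\sqrt6$ has a shadow inside an equilateral triangle of height $1+\sqrt2$, and identity~\eqref{eq:identity} is all that is needed to see this. That proves the theorem of Gosain and Grimmer in full. The matching upper bound, which they state separately as a conjecture, requires control of all pairs of shadows and is not addressed here.

\end{document}
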